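# Optimal Rates for Curriculum Learning, with Convex Loss Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A curriculum uses a difficulty score to decide which examples a learner sees, and when. For the ideal difficulty score, Weinshall and Amir proved that one step of SGD gains more from an easier example. We determine how much an entire run can gain, and which curriculum achieves it. In their model of linear regression, we find the least final error over all orderings and stable step sizes, up to a factor that depends on neither the dimension nor the input distribution. When the noise has positive density at zero, this error is of order $n^{-2}$ for $n$ examples, against $n^{-1}$ without a curriculum. The optimal rate is attained by going from hard to easy, and every easy-to-hard curriculum loses a factor $\log n$. The rate $n^{-2}$ remains attainable without their symmetry assumption, and also with the hinge loss. Finally, when the loss of the current hypothesis is used as well, convergence is exponential despite the noise.

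## 1 Introduction

Stochastic Gradient Descent (SGD) usually treats all training examples alike. Human teachers choose their examples and arrange them with care, and curriculum learning brings this practice to machine learning (Elman, 1993; Bengio et al., 2009).

Weinshall and Amir (2018), building on Weinshall, Cohen and Amir (2018), gave the idea a formal basis. They defined the *global*, or *ideal*, difficulty of an example by its loss under the optimal hypothesis, and the *local* difficulty by its loss under the current one. Their main theorem says that in linear regression, the expected progress of one SGD step decreases with global difficulty. They proved a counterpart for the hinge loss, to first order in the step size and over a range of scores.

These theorems give the sign of an effect at a single step. They do not say whether its total over a run is more than a constant factor. Nor do they determine the best order: a sample contains few very easy examples, and in a single pass those used early are not available later.

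In this paper we settle both questions in the same regression model. Let $H=\mathbb E[xx^\top]$, and let $R^2$ be the least number such that $\mathbb E[\|x\|^2xx^\top]\preceq R^2H$. Suppose that a fraction of about $(\psi/\sigma)^{2/p}$ of the examples have difficulty below a small $\psi$, where $p>1$. Our main result, Theorem 3.1, shows that the least expected squared error of a stable curriculum on $n$ examples is asymptotically

$$\frac{\sigma^2R^{2p-2}\operatorname{tr}(H^{-p})}{n^{p}},$$

up to explicit factors that depend only on $p$. Gaussian, Laplace and uniform noise all have $p=2$, and the factors are then $1/12$ and $2$. We also prove the following.

- A curriculum can improve on the order $1/n$ if and only if the score $\Psi$ satisfies $\mathbb E[\Psi^{-2}]=\infty$ (Theorem 3.2).
- The best easy-to-hard curriculum loses a factor of order $(\log n)^{p-1}$. For isotropic inputs, hard-to-easy is exactly the best order and easy-to-hard exactly the worst (Theorems 3.3 and 3.4).
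- With the hinge loss, the optimal rate on examples of positive difficulty is $n^{-2}$ (Theorem 4.1).
- The two scores together give exponential convergence for general convex losses (Theorems 3.5 and 4.2).

Rates faster than $1/n$ are possible because the ideal score carries information about the optimum. In practice the score comes from a teacher model, and the bound of Appendix A then describes convergence to the teacher.

**Related Work.** Song, Chaudhuri and Sarwate (2015) showed that the better order of a clean and a noisy source depends on the learning rate. Zhu et al. (2026) optimized the placement of two noise levels in a diffusion approximation of SGD with Gaussian power-law features. They found that clean data should come late in one regime, and that its placement is immaterial in another. Both works have two fixed noise levels, whereas our change of exponent comes from scores accumulating at zero. Mignacco and Mori (2025) computed optimal curricula numerically for a different notion of difficulty. Elgaar and Amiri (2026) take a link between the ideal score and gradient variance as an assumption.

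In machine teaching, a teacher who knows the target inspects the examples themselves (Liu et al., 2017; Ma et al., 2018; Barak-Pelleg and Berend, 2026). Ma et al. observed that the sample point nearest to a one-dimensional Gaussian mean has squared error of order $n^{-2}$. This is the simplest instance of the effect studied here. Our curricula see one number per example, the learner is SGD, and the dimension is arbitrary.

The step size in Theorems 3.5 and 4.2 is the idealized stochastic Polyak step (Garrigos et al., 2023). Gower et al. (2025) prove the rate $O(1/n)$ for it on noisy strongly convex problems. Our contribution there is the exponential rate under non-degenerate noise.

Section 2 fixes the notation. Sections 3 and 4 treat linear regression and the hinge loss, and the appendices relax two assumptions of Section 3.

## 2 Notations and Definitions

Let $X_i=(x_i,y_i)$, $i=1,\dots,n$, be independent examples from a distribution $\mathcal D$, with $x_i\in\mathbb R^d$. A constant coordinate may supply a bias term. The loss $L(X,w)$ is convex in $w$, and $\bar w$ minimizes its expectation over the feasible set. The global score $\Psi(X)$ is a fixed increasing function of $L(X,\bar w)$. The local score $\Upsilon(X)$ is the same function of the loss at the current hypothesis.

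A **curriculum** is a measurable rule that receives the $n$ global scores and returns an ordering of the examples together with step sizes $\eta_1,\dots,\eta_n\ge0$. A zero step discards an example. The rule may depend on $\mathcal D$ and on the starting point $w_0$. Numbering the examples in the chosen order, SGD computes

$$w_t=w_{t-1}-\eta_t\nabla L(X_t,w_{t-1}).$$

Given the scores, the examples are independent, with laws $\mathcal D(\cdot\mid\Psi=\Psi_t)$. Each step therefore draws a fresh example of prescribed difficulty, as in Weinshall and Amir (2018).

We write $e_t=w_t-\bar w$ and $\lambda=\|e_0\|>0$. Let $F(\psi)=\mathbb P(\Psi\le\psi)$, let $N(\psi)$ count the scores that are at most $\psi$, and let $\Psi_{(j)}$ be the $j$-th smallest score. Since $N(\psi)$ is binomial,

$$\mathbb E(1-a)^{N(\psi)}\le e^{-anF(\psi)}\quad(a\le1),\qquad \mathbb P\big(N(\psi)\le \tfrac12nF(\psi)\big)\le e^{-nF(\psi)/8}.\tag{1}$$

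## 3 Linear Regression

Here $L(X,w)=(x\cdot w-y)^2$ and $\Psi=|x\cdot\bar w-y|$. Following Weinshall and Amir, we assume that the law of $x$ does not depend on the score, and that the two labels compatible with a score are equally likely. That is,

$$y=x\cdot\bar w+\nu\Psi,\qquad x,\nu,\Psi\text{ independent},\quad \nu\text{ a uniform sign}.\tag{2}$$

Of the inputs we require only $\mathbb E\|x\|^4<\infty$ and $H\succ0$. Let $u_1,\dots,u_d$ be an orthonormal eigenbasis of $H$, with eigenvalues $h_i$, the smallest being $\mu$. For the lower bounds we assume $u_i\cdot e_0\ne0$ for all $i$, which holds for almost every $w_0$. Note that $\operatorname{tr}H\le R^2$, because $(\operatorname{tr}H)^2\le\mathbb E\|x\|^4\le R^2\operatorname{tr}H$.

With $\gamma_t=2\eta_t$, the update is

$$e_t=(I-\gamma_tx_tx_t^\top)e_{t-1}+\gamma_t\nu_t\Psi_tx_t.\tag{3}$$

We call a curriculum **stable** if $\gamma_t\le2/R^2$ for all $t$. This is the step-size condition in Theorem 3.1 of Weinshall and Amir, imposed in every direction. Let $\mathcal E_n$ be the infimum of $\mathbb E\|e_n\|^2$ over stable curricula.

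### 3.1 *Global difficulty* changes the exponent of convergence

The main theorem of this sub-section determines $\mathcal E_n$. We begin with the usual bias–variance decomposition (see Défossez and Bach, 2015). Define

$$\mathcal T_\gamma(M)=\mathbb E[(I-\gamma xx^\top)M(I-\gamma xx^\top)].$$

This map preserves positive semidefiniteness, and

$$\operatorname{tr}\mathcal T_\gamma(M)=\operatorname{tr}(M\mathcal T_\gamma(I)),\qquad \mathcal T_\gamma(I)\preceq I-\gamma(2-\gamma R^2)H.\tag{4}$$

Let $M_t=\mathbb E[e_te_t^\top\mid\text{scores}]$ and $V_t=\operatorname{tr}M_t$.

**Lemma 3.1.** *We have $M_t=\mathcal T_{\gamma_t}(M_{t-1})+\gamma_t^2\Psi_t^2H$, and hence*

$$V_n=\operatorname{tr}\mathcal T_{\gamma_n}\cdots\mathcal T_{\gamma_1}(e_0e_0^\top)+\sum_{t=1}^n\gamma_t^2\Psi_t^2\operatorname{tr}\mathcal T_{\gamma_n}\cdots\mathcal T_{\gamma_{t+1}}(H).\tag{5}$$

**Proof.** Take second moments in (3). The cross terms vanish because $\nu_t$ is an independent uniform sign. ∎

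For fixed steps, the final error is thus nondecreasing in each score. For $n=1$ its derivative is $8\eta^2\Psi\,\mathbb E\|x\|^2$, which is the monotonicity theorem of Weinshall and Amir.

The coefficients in (5) depend on all fourth moments of $x$. The next lemma lets us bound them through $H$ and $R$ alone, with no loss in the dimension. It is a case of a trace inequality of Buchholz (2001), and we include a proof.

**Lemma 3.2.** *Let $A$ be a square-integrable random symmetric matrix, $\mathcal T(M)=\mathbb E[AMA]$ and $B=\mathcal T(I)$. Then $\operatorname{tr}\mathcal T^j(I)\le\operatorname{tr}B^j$ for every integer $j\ge0$.*

**Proof.** We may assume $j\ge2$. Write $\|\cdot\|_r$ for Schatten norms. It suffices to prove that for $M\succeq0$ and $1\le k\le j-1$,

$$\|\mathcal T(M)\|_{j/(k+1)}\le\|B\|_j\|M\|_{j/k},$$

since iterating from $M=B$ gives $\|\mathcal T^j(I)\|_1\le\|B\|_j^j$. For $k=j-1$ this is Hölder's inequality for $\operatorname{tr}(BM)$.

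Otherwise let $l=j-1-k\ge1$ and $Q\succeq0$. Take spectral decompositions $M=\sum m_av_av_a^\top$ and $Q=\sum q_bv'_bv_b'^\top$. The weights $W_{ab}=\mathbb E(v_a^\top Av'_b)^2$ have row sums $v_a^\top Bv_a$ and column sums $v_b'^\top Bv'_b$. Hölder's inequality, first for these weights and then for traces, gives

$$\begin{aligned}\operatorname{tr}(Q\mathcal T(M))=\sum_{a,b}W_{ab}m_aq_b&\le\big(\operatorname{tr}BM^{\frac{j-1}k}\big)^{\frac k{j-1}}\big(\operatorname{tr}BQ^{\frac{j-1}l}\big)^{\frac l{j-1}}\\&\le\|B\|_j\|M\|_{j/k}\|Q\|_{j/l}.\end{aligned}$$

The exponents $j/l$ and $j/(k+1)$ are conjugate, so the claim follows by duality. ∎

The **descending curriculum** with threshold $\tau$ discards the scores above $\tau$ and presents the remaining examples from hardest to easiest, with a constant step.

**Lemma 3.3.** *For every $F$, $n$ and $\tau$, the descending curriculum with $\gamma=1/R^2$ satisfies*

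$$\mathbb E\|e_n\|^2\le\lambda^2e^{-nF(\tau)\mu/R^2}+\frac1{R^2}\sum_{i=1}^d\int_0^\tau2\psi\,e^{-nF(\psi)h_i/R^2}\,d\psi.$$

**Proof.** Let $\mathcal T=\mathcal T_\gamma$ and $\phi_j=\operatorname{tr}\mathcal T^j(I)$. By (4), $0\preceq\mathcal T(I)\preceq I-\gamma H$. Lemma 3.2 and the positivity of $\mathcal T$ give, respectively,

$$\phi_j\le\sum_i(1-\gamma h_i)^j,\qquad\gamma\operatorname{tr}\mathcal T^{j-1}(H)\le\phi_{j-1}-\phi_j.$$

The first term of (5) is at most $\lambda^2(1-\gamma\mu)^{N(\tau)}$. The $j$-th easiest example is followed by $j-1$ steps, so the second term is at most

$$\gamma\sum_{j\le N(\tau)}\Psi_{(j)}^2(\phi_{j-1}-\phi_j)=\gamma\int_0^\tau2\psi\sum_{N(\psi)<j\le N(\tau)}(\phi_{j-1}-\phi_j)\,d\psi\le\gamma\int_0^\tau2\psi\,\phi_{N(\psi)}\,d\psi.$$

Take expectations and use (1). ∎

For the lower bound, let $\chi(r)=2-r^2$ for $0\le r\le1$, and $\chi(r)=r^{-2}$ for $r\ge1$.

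**Lemma 3.4.** *Fix $i$, and put $u=u_i$, $h=h_i$, $\beta=h(u\cdot e_0)^2$ and $q=2h/R^2$. Let $b_t=\prod_{k>t}(1-\gamma_kh)$ and $a_t=b_t-b_{t-1}=\gamma_thb_t$. Every curriculum satisfies*

$$h\,u^\top M_nu\ge\beta b_0^2+\sum_ta_t^2\Psi_t^2,\qquad b_0+\sum_ta_t=1.\tag{6}$$

*Every stable curriculum satisfies, for all $s>0$,*

$$\mathbb E(u\cdot e_n)^2\ge\frac{2s^2}{R^2}\Big[2-nq\,\mathbb E\chi(\Psi/s)-\frac{qs^2}\beta\Big].\tag{7}$$

**Proof.** For $M\succeq0$, Jensen's inequality gives $u^\top\mathcal T_\gamma(M)u\ge(1-\gamma h)^2u^\top Mu$. Iterating this in Lemma 3.1 proves (6).

If the curriculum is stable, then $0\le\gamma_th\le q\le2$, so $|b_t|\le1$ and $|a_t|\le q$. Maximizing $2qs^2a-a^2\Psi_t^2$ over $|a|\le q$, and completing a square in $b_0$, we get

$$a_t^2\Psi_t^2\ge2qs^2a_t-q^2s^2\chi(\Psi_t/s),\qquad\beta b_0^2\ge2qs^2b_0-q^2s^4/\beta.$$

Add these inequalities and use (6). The sum $\sum_t\chi(\Psi_t/s)$ does not depend on the ordering, so its mean is $n\mathbb E\chi(\Psi/s)$. Dividing by $h$ gives (7). ∎

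The two bounds match, which gives our main result.

**Theorem 3.1.** *Suppose that $F(\psi)\sim(\psi/\sigma)^{2/p}$ as $\psi\to0$, where $\sigma>0$ and $p>1$. Then, as $n\to\infty$,*

$$\frac4{p+1}\Big(\frac{p-1}{2p}\Big)^p-o(1)\;\le\;\frac{n^p\,\mathcal E_n}{\sigma^2R^{2p-2}\operatorname{tr}(H^{-p})}\;\le\;\Gamma(p+1)+o(1).$$

*The upper bound is achieved by the descending curriculum with $\gamma=1/R^2$ and any fixed $\tau>0$.*

**Proof.** Put $\alpha=2/p<2$. Given $\epsilon\in(0,1)$, choose $\tau'\in(0,\tau]$ such that $F(\psi)\ge(1-\epsilon)(\psi/\sigma)^\alpha$ on $[0,\tau']$. In Lemma 3.3, the first term and the integrals over $[\tau',\tau]$ are exponentially small in $n$. For the remaining integrals use

$$\int_0^\infty2\psi\, e^{-a(\psi/\sigma)^\alpha}d\psi=\sigma^2\Gamma(p+1)a^{-p},\qquad a=(1-\epsilon)nh_i/R^2.$$

Letting $\epsilon\to0$ proves the upper bound.

For the lower bound, note that $F(\psi)\le C\psi^\alpha$ for all $\psi$ and some $C$. By dominated convergence, as $s\to0$,

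$$\mathbb E\chi(\Psi/s)=\int_0^\infty|\chi'(r)|F(rs)\,dr\sim\Big(\frac2{2+\alpha}+\frac2{2-\alpha}\Big)\Big(\frac s\sigma\Big)^\alpha=\frac{2p^2}{p^2-1}\Big(\frac s\sigma\Big)^\alpha.\tag{8}$$

In (7), choose $s$ so that $nq(s/\sigma)^\alpha=1-1/p$, that is,

$$s^2=\sigma^2\Big(\frac{(p-1)R^2}{2pnh_i}\Big)^p.$$

The bracket in (7) then tends to $2/(p+1)$. Summing over $i$ completes the proof. ∎

**Corollary 3.1.** *If the noise $\nu\Psi$ has a density that is continuous at zero, with value $1/(2\sigma)$, then*

$$\Big(\frac1{12}-o(1)\Big)\frac{\sigma^2R^2\operatorname{tr}(H^{-2})}{n^2}\le\mathcal E_n\le(2+o(1))\frac{\sigma^2R^2\operatorname{tr}(H^{-2})}{n^2}.$$

*A curriculum that ignores the scores has error at least $(1-o(1))\,\mathbb E[\Psi^2]\operatorname{tr}(H^{-1})/n$.*

**Proof.** The first claim is the case $p=2$. In the second, the coefficients in (6) are deterministic. By Cauchy–Schwarz, the lower bound in (6) then has mean at least $(1/\beta+n/\mathbb E\Psi^2)^{-1}$. ∎

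Some condition on the supply of easy examples is necessary. The next theorem gives the exact one.

**Theorem 3.2.** *For every score distribution, $n\mathcal E_n\to0$ if and only if $\mathbb E[\Psi^{-2}]=\infty$.*

**Proof.** If $\mathbb E\Psi^{-2}<\infty$, then (6), Cauchy–Schwarz and Jensen give $h\,\mathbb E(u\cdot e_n)^2\ge(1/\beta+n\mathbb E\Psi^{-2})^{-1}$.

For the converse we use two facts. First, by (4) and Lemma 3.1,

$$V_t\le(1-\gamma_t\mu)V_{t-1}+\gamma_t^2R^2\Psi_t^2\qquad\text{if }\gamma_t\le1/R^2.\tag{9}$$

Second, for a nonnegative sequence $v_t$, $b\ge0$ and $t_0\ge1$,

$$v_t\le\Big(1-\frac2{t+t_0}\Big)v_{t-1}+\frac b{(t+t_0)^2}\ \ \text{for all }t\ge1\quad\Longrightarrow\quad v_t\le\frac{t_0^2v_0}{t^2}+\frac bt.\tag{10}$$

To see this, multiply by $(t+t_0)(t+t_0-1)$ and telescope.

Keep the examples in the order in which they were drawn. Fix $K>0$ and set

$$\omega_t=\min(K,\Psi_t^{-2}),\quad m=\mathbb E\omega_t,\quad t_0=\frac{2KR^2}{\mu m},\quad\gamma_t=\frac{2\omega_t}{\mu m(t+t_0)}\le\frac1{R^2}.$$

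Now $\Psi_t$ is independent of $V_{t-1}$, and $\omega_t^2\Psi_t^2\le\omega_t$. By (9), the sequence $v_t=\mathbb EV_t$ satisfies (10) with $b=4R^2/(\mu^2m)$, so $\limsup n\mathcal E_n\le b$. If $\mathbb E\Psi^{-2}=\infty$, then $b\to0$ as $K\to\infty$. ∎

### 3.2 Easy examples should come last

Call a curriculum **ascending** if it presents the examples in nondecreasing order of difficulty. It may still discard examples and tune its steps. We show that this freedom cannot make up for the order.

**Theorem 3.3.** *Under the hypothesis of Theorem 3.1, and for $d\ge3$, the least error of a stable ascending curriculum is $\Theta\big((\log n)^{p-1}/n^p\big)$.*

**Proof.** *Lower bound.* Use (6) with $h=\mu$. Since $R^2\ge d\mu$, every factor $1-\gamma_t\mu$ is at least $1/3$. Fix $s>0$ and let $m=N(s)$. Then $b_0\ge3^{-m}b_m>0$ and $b_m+\sum_{t>m}a_t=1$. Moreover, $t>m$ exactly when $\Psi_t>s$. Cauchy–Schwarz gives

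$$\mu\,u^\top M_nu\ge\Big(\frac{9^{N(s)}}\beta+\sum_{t:\Psi_t>s}\Psi_t^{-2}\Big)^{-1}.$$

Choose $s$ with $n(s/\sigma)^{2/p}=(\log n)/9$. By (1), $\mathbb E\,9^{N(s)}\le e^{8nF(s)}\le n$ for large $n$. By (8), the sum has mean at most $ns^{-2}\mathbb E\chi(\Psi/s)=O(n^p/(\log n)^{p-1})$. Jensen's inequality gives the bound.

*Upper bound.* Let $m=\lceil C\log n\rceil$, and choose $s$ with $n(s/\sigma)^{2/p}=5m$. If $N(s)<2m$, take no steps. By (1), this has probability at most $e^{-m/2}$ for large $n$.

Otherwise use the $2m$ easiest examples in ascending order. Give the first $m$ the step $\gamma=1/R^2$, so that $V_m\le\lambda^2e^{-m\mu/R^2}+s^2/\mu$ by (9). Then take $\gamma_{m+t}=2/(\mu(t+t_0))$ with $t_0=2R^2/\mu$. By (9) and (10), $V_{2m}=O(V_m/m^2+s^2/m)$. For $C$ large enough, the expected error is $O(s^2/m)=O((\log n)^{p-1}/n^p)$. ∎

For isotropic inputs, such as standard Gaussians, the comparison is exact and holds for every list of scores.

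**Theorem 3.4.** *Suppose that $d\ge2$, $H=I$ and $\mathbb E[\|x\|^2xx^\top]=R^2I$. Fix the scores, and give each ordering its own optimal step sizes. Then hard-to-easy minimizes $V_n$, and easy-to-hard maximizes it.*

**Proof.** By Lemma 3.1, $V_t=(1-2\gamma_t+\gamma_t^2R^2)V_{t-1}+\gamma_t^2d\Psi_t^2$. This increases with $V_{t-1}$, so the steps can be optimized one at a time (compare Marshall and Mickelin, 2023). The optimal step is $\gamma_t=V_{t-1}/(R^2V_{t-1}+d\Psi_t^2)$, which is stable. With $k=R^2-1>0$ and $P_t=1/V_t$, it gives

$$P_t=f_{\Psi_t}(P_{t-1}),\qquad f_\psi(P)=P+\frac P{k+d\psi^2P}.$$

Each $f_\psi$ is increasing. Take $\psi>\psi'$, and put $a=1/(k+d\psi^2P)$ and $b=1/(k+d\psi'^2P)$, so that $a<b\le1/k$. Substitution gives

$$\frac{f_{\psi'}(f_\psi(P))}P=1+a+b+\frac{kab^2}{1+a-kab},\qquad\frac{f_\psi(f_{\psi'}(P))}P=1+a+b+\frac{ka^2b}{1+b-kab}.$$

The first expression is larger. Of two adjacent examples, it is therefore better to present the harder one first. Sorting by adjacent exchanges proves both claims. ∎

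### 3.3 Adding *local difficulty* makes convergence exponential

We now let the step depend on both scores, and allow a general convex loss. Let the feasible set $\mathcal W$ be closed and convex, with $w_0\in\mathcal W$. Take the examples in the order drawn, let $g_t$ be a subgradient of $L(X_t,\cdot)$ at $w_{t-1}$, and set

$$w_t=\operatorname{Proj}_{\mathcal W}(w_{t-1}-\eta_tg_t),\qquad\eta_t=\frac{(L(X_t,w_{t-1})-L(X_t,\bar w))_+}{\|g_t\|^2},\tag{11}$$

with $0/0=0$. Expanding the square and using convexity gives Polyak's inequality

$$\|e_t\|^2\le\|e_{t-1}\|^2-\frac{(L(X_t,w_{t-1})-L(X_t,\bar w))_+^2}{\|g_t\|^2}.\tag{12}$$

The argument below is modeled on the analysis of random projections for linear inequalities (Leventhal and Lewis, 2010).

**Theorem 3.5.** *Let $L(X,\cdot)$ be convex and finite on $\mathbb R^d$, with finite expectation near $\bar w$. Suppose that it almost surely has a gradient $\bar g$ at $\bar w$, and that no nonzero vector is almost surely orthogonal to $\bar g$. Then (11) satisfies $\mathbb E\|e_n\|^2\le(1-\rho)^n\lambda^2$ for some $\rho>0$ and all $n$. In model (2) one may take $\rho=\mu/(8R^2)$, for any noise level.*

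**Proof.** By (12), the iterates stay within distance $\lambda$ of $\bar w$. Let $G_X$ be one plus the largest norm of a subgradient of $L(X,\cdot)$ on that ball. Let $S$ be the closure of the set of unit vectors pointing from $\bar w$ to other points of $\mathcal W$. Since $L(X,w)-L(X,\bar w)\ge\bar g\cdot(w-\bar w)$, inequality (12) gives the bound with

$$\rho=\min_{v\in S}\mathbb E\big[(\bar g\cdot v)_+^2/G_X^2\big].$$

The minimum exists by continuity and compactness. By monotone convergence of difference quotients, $\bar g$ is integrable and $\mathbb E\bar g$ is the gradient of the expected loss. Optimality therefore gives $\mathbb E[\bar g\cdot v]\ge0$ on $S$. If $\rho=0$, then some $v\in S$ has $\bar g\cdot v\le0$ almost surely. This forces $\bar g\cdot v=0$ almost surely, a contradiction.

In regression, write $e=e_{t-1}$ and $\Upsilon=|x\cdot e-\nu\Psi|$. The decrease in (12) is

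$$\frac{(\Upsilon^2-\Psi^2)_+^2}{4\Upsilon^2\|x\|^2}\ge\frac{(\Upsilon-\Psi)_+^2}{4\|x\|^2}.$$

For one of the two signs $\nu$, we have $\Upsilon=\Psi+|x\cdot e|$. By Cauchy–Schwarz, the expected decrease is therefore at least

$$\frac18\,\mathbb E\frac{(x\cdot e)^2}{\|x\|^2}\ge\frac{(e^\top He)^2}{8\,\mathbb E[\|x\|^2(x\cdot e)^2]}\ge\frac{\mu\|e\|^2}{8R^2}.\qquad∎$$

## 4 Classification with the Hinge Loss

Let $y=\pm1$, $z=yx$, $L(X,w)=(1-z\cdot w)_+$ and $\Psi=L(X,\bar w)$. As in Weinshall and Amir, hypotheses are unit vectors. If $z\cdot w\le1$, SGD replaces $w$ by $w'=(w+\eta z)/\|w+\eta z\|$, and otherwise $w'=w$. We assume $d\ge2$ and $\|z\|\le G$ with $G\ge1$, and we allow steps $\eta\le1/(2G)$. Note that $\|w'-w\|\le2G\eta$.

When $\Psi>0$, we can write $z=(1-\Psi)\bar w+\xi$ with $\xi\perp\bar w$. We make two assumptions, with positive constants $a,c_1,c_2$.

**(H1)** For positive scores, $\mathbb E[\xi\mid\Psi]=0$, and $\mathbb E[(\xi\cdot v)_+\mid\Psi]\ge a$ for every unit vector $v\perp\bar w$.

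**(H2)** For all small $\psi$, we have $c_1\psi\le\mathbb P(0<\Psi\le\psi)\le c_2\psi$.

Weinshall and Amir treat the law of $\xi$ as independent of the score. In that case, provided $\mathbb P(z\cdot\bar w=1)=0$, the optimality of $\bar w$ implies $\mathbb E\xi=0$. Then (H1) only requires that $\xi$ not be confined to a proper subspace of $\bar w^\perp$.

The error is $1-\cos\vartheta_t=\|e_t\|^2/2$, where $\vartheta_t$ is the angle between $w_t$ and $\bar w$.

### 4.1 *Global difficulty* gives the rate $n^{-2}$

We first show that an example pulls the hypothesis towards $\bar w$ as long as its score is small compared with the current distance.

**Lemma 4.1.** *There are $\kappa,K>0$, depending only on $a$ and $G$, with the following property. If $\Psi>0$ and $D=\|w-\bar w\|$ satisfies $K(\Psi+\eta)\le D\le\sqrt2$, then $D'=\|w'-\bar w\|$ satisfies $\mathbb E[D'\mid\Psi]\le D-\kappa\eta$.*

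**Proof.** All expectations are conditional on $\Psi$. Write $w=c\bar w+sv$, where $c\ge0$, $s>0$ and $v\perp\bar w$ is a unit vector. Then $D\le\sqrt2s$. Taking $K\ge\max(3G,4\sqrt2/a)$ ensures $\Psi\le\min(1/2,as/4)$.

Put $u=\xi\cdot v$. An update occurs exactly when $u\le\mathcal B$, where

$$0<\mathcal B=\frac{1-(1-\Psi)c}s\le s+\frac\Psi s.$$

Let $c'=w'\cdot\bar w$. Taylor's theorem gives $\mathbb E[c'-c]\ge\eta Q-C\eta^2$, where $C$ depends only on $G$ and

$$Q=\mathbb E\big[((1-\Psi)s^2-scu)\mathbf 1_{u\le\mathcal B}\big]=(1-\Psi)s^2\,\mathbb P(u\le\mathcal B)+sc\,\mathbb E[u\mathbf 1_{u>\mathcal B}].$$

Both terms on the right are nonnegative. By (H1), $\mathbb P(u\le\mathcal B)\ge a/G$ and $\mathbb E[u\mathbf 1_{u>\mathcal B}]\ge a-\mathcal B$.

Let $s_0=\min(a/4,1/2)$. If $s\le s_0$, then $\mathcal B\le a/2$ and $c\ge1/2$, so $Q\ge as/4$. If $s>s_0$, the first term gives $Q\ge as_0s/(2G)$. In both cases $Q\ge2\kappa D$, with $\kappa=as_0/(6G)$.

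Finally, $D'\le D+(D'^2-D^2)/(2D)=D-(c'-c)/D$. Hence $\mathbb ED'\le D-2\kappa\eta+C\eta^2/D$, and it suffices to require also $K\ge C/\kappa$. ∎

**Theorem 4.1.** *Assume (H1), (H2) and $0<\vartheta_0<\pi/2$. The least value of $\mathbb E[1-\cos\vartheta_n]$ over curricula that use only examples of positive difficulty is $\Theta(n^{-2})$.*

**Proof.** Throughout, $n$ is large.

*Upper bound.* We use a drift argument in the spirit of Hajek (1982). Let $\Psi_{(j)}$ now denote the $j$-th smallest positive score, or $\infty$ if there is none, and let $J=\lceil n^{3/5}\rceil$. By (H2) and the Chernoff bound,

$$\mathbb P(\Psi_{(j)}>\psi)\le e^{-c_1n\psi/8}\qquad\text{for }2j/(c_1n)\le\psi\le n^{-1/5}.$$

So the event $\mathcal G=\{\Psi_{(J)}\le n^{-1/5}\}$ fails with probability $o(n^{-2})$, and $\mathbb E[\Psi_{(j)}^{12};\mathcal G]=O((j/n)^{12})$ uniformly in $j\le J$.

Outside $\mathcal G$, take no steps. On $\mathcal G$, present the examples in the order $j=J,\dots,1$, and give example $j$ the step $j/n$. Let $D_j$ be the distance to $\bar w$ when $j$ examples remain. Thus $D_J=\lambda<\sqrt2$, and $D_0$ is the final distance.

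Condition on the scores, and put $\zeta_j=D_{j-1}-\mathbb E[D_{j-1}\mid\text{earlier steps}]$ and $S_j=\sum_{i\le j}\zeta_i$. Since $|\zeta_j|\le4Gj/n$, Azuma's inequality gives

$$\mathbb P(|S_j|>r)\le2\exp\Big(-\frac{r^2n^2}{32G^2j^3}\Big).\tag{13}$$

Let $\epsilon=(\sqrt2-\lambda)/4$. The event $\mathcal A=\{\max_j|S_j|\le\epsilon\}$ fails with probability $o(n^{-2})$. We now work on $\mathcal G\cap\mathcal A$.

Call step $j$ *near* if $D_j<K(\Psi_{(j)}+j/n)$. Just after a near step, the distance is $o(1)$. We claim that all distances stay below $\sqrt2$. If this has held so far, Lemma 4.1 applies to every step since the latest near step, or since the start if there was none. The current distance is then at most $\max(\lambda,o(1))+2\epsilon<\sqrt2$, which proves the claim by induction.

Some step is near, for otherwise $D_0\le\lambda+\epsilon-\kappa J^2/(2n)<0$. Let $j$ be the smallest index of a near step. Applying Lemma 4.1 to steps $j-1,\dots,1$ gives

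$$D_0\le Y_j-\frac{\kappa j^2}{2n},\qquad Y_j=K\Psi_{(j)}+(K+2G+\kappa)\frac jn+S_{j-1}.$$

For each fixed $j$, (13) and the moment bound above give $\mathbb E[Y_j^{12};\mathcal G]=O(j^{18}/n^{12})$. Since $(Y-b)_+^2\le Y^{12}/b^{10}$ for $b>0$,

$$\mathbb E[D_0^2;\mathcal G\cap\mathcal A]\le\sum_{j\le J}O\Big(\frac{j^{18}}{n^{12}}\cdot\frac{n^{10}}{j^{20}}\Big)=O(n^{-2}).$$

*Lower bound.* Let $\delta=1/(2c_2Gn)$. With probability at least $1/2$, no score lies in $(0,G\delta]$. Condition on such scores, and number the examples that are used $1,\dots,T$.

Let $U$ be the ball of radius $\delta$ around $\bar w$, and let $P$ be the projection onto $\bar w^\perp$. Every used example triggers an update at every hypothesis in $U$. Consequently, if $w_i\in U$, then step $i$ was an update, since otherwise $w_{i-1}=w_i\in U$. In that case $w_{i-1}+\eta_iz_i=r_iw_i$ with $|r_i-1|\le G\eta_i$, so

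$$w_i\in U\quad\Longrightarrow\quad\|Pw_i-Pw_{i-1}-\eta_i\xi_i\|\le G\delta\eta_i.\tag{14}$$

Let $\pi_0=(a/G)^4/43$, and define $\epsilon>0$ by $16G^2\epsilon^2=\pi_0/2$. If $\sum_i\eta_i^2<\epsilon^2\delta^2$, the hypothesis moves by at most $2G\sqrt n\,\epsilon\delta=o(1)$ in total, and the error stays bounded away from zero. Otherwise let $t$ be the largest index with $\omega^2:=\sum_{i\ge t}\eta_i^2\ge\epsilon^2\delta^2$, and put $Y=Pw_{t-1}+\sum_{i\ge t}\eta_i\xi_i$. Consider the events

$$\max_{i>t}\Big\|\sum_{l\ge i}\eta_l\xi_l\Big\|\le\frac\delta4,\qquad\|Y\|\ge\frac{a\omega}2.\tag{15}$$

By Kolmogorov's maximal inequality, the first fails with probability at most $16G^2\epsilon^2=\pi_0/2$. Given $w_{t-1}$,

$$\mathbb E\|Y\|^2\ge\|Pw_{t-1}\|^2+a^2\omega^2,\qquad\mathbb E\|Y\|^4\le8\|Pw_{t-1}\|^4+24G^4\omega^4.$$

By the Paley–Zygmund inequality, the second event has probability at least $\pi_0$. So both hold with probability at least $\pi_0/2$.

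It remains to show that (15) implies $\|e_T\|>a\epsilon\delta/4$. Suppose not. Since $a\epsilon\le1/4$, we have $w_T\in U$. If $w_i,\dots,w_T\in U$ with $i>t$, then (14) and (15) give

$$\|Pw_{i-1}\|\le a\epsilon\delta/4+\delta/4+G\sqrt n\,\epsilon\delta^2\le\delta/2.$$

Also $\|w_{i-1}-w_i\|\le2G\epsilon\delta$, so $w_{i-1}\cdot\bar w>0$ and $\|e_{i-1}\|\le\sqrt2\|Pw_{i-1}\|\le\delta$. By backward induction, $w_t,\dots,w_T\in U$. Summing (14) over $i\ge t$ now gives

$$\|Y\|\le a\epsilon\delta/4+G\delta\sqrt n\,\omega<a\omega/2,$$

which contradicts (15). Hence $\mathbb E\|e_T\|^2\ge(\pi_0/4)(a\epsilon\delta/4)^2=\Omega(n^{-2})$. ∎

### 4.2 Adding *local difficulty* makes convergence exponential

For the hinge loss, the step in (11) is $(\Upsilon-\Psi)_+/\|x\|^2$. In this sub-section we project onto the unit ball rather than the sphere.

**Theorem 4.2.** *Under (H1) and (H2), rule (11) on the unit ball satisfies $\mathbb E\|e_n\|^2\le(1-\rho)^n\lambda^2$ from every starting point, with*

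$$\rho=\frac{\min(a,1/2)^2}{2G^2}\;\mathbb P(0<\Psi\le\tfrac12)>0.$$

**Proof.** For $w$ in the unit ball, write $e=w-\bar w=-r\bar w+e_\perp$, where $r\ge0$ and $e_\perp\perp\bar w$. If $0<\Psi\le1/2$, then $\Upsilon-\Psi\ge-z\cdot e\ge r/2-\xi\cdot e_\perp$. By (H1),

$$\mathbb E[(\Upsilon-\Psi)_+\mid\Psi]\ge\max(r/2,\,a\|e_\perp\|)\ge\min(a,1/2)\|e\|/\sqrt2.$$

Apply Jensen's inequality and (12). ∎

## 5 Summary and Discussion

We have extended the one-step theorem of Weinshall and Amir to optimal rates for a whole run. For regression in dimension at least three, with a noise density that is continuous and positive at zero, the errors are as follows.

| Information used | Expected squared error |
|---|---|
| No scores | $\Omega(1/n)$ |
| Global score, easy to hard | $\Theta(\log n/n^2)$ |
| Global score, best order | $\Theta(1/n^2)$, attained by hard to easy |
| Global and local scores | $e^{-\Omega(n)}$ |

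The preference for hard-to-easy is consistent with the one-step theorem. An easier example is better at every step, but its advantage is small until the error has fallen to the scale of the scores being compared. The easiest examples are therefore worth most at the end.

Three questions remain open: the exact leading constant in Theorem 3.1, the value of zero-loss examples in Theorem 4.1, and the optimal rate of a global curriculum for other convex losses.

## Appendix A. Regression without Symmetry

The rate $n^{-p}$ is attainable without model (2). The score and the sign of the residual may both depend on the input.

**Theorem A.1.** *Suppose that for almost every score $\psi\le\tau$, the matrix $H_\psi=\mathbb E[xx^\top\mid\Psi=\psi]$ satisfies $H_\psi\succeq\mu I\succ0$ and $\mathbb E[\|x\|^2xx^\top\mid\Psi=\psi]\preceq R^2H_\psi$. Put $\rho=\mu/(4R^2)$. Then the descending curriculum with $\gamma=1/(2R^2)$ satisfies*

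$$\mathbb E\|e_n\|^2\le\lambda^2e^{-\rho nF(\tau)}+\frac6\mu\int_0^\tau2\psi\,e^{-\rho nF(\psi)}\,d\psi.$$

*This is $O(n^{-p})$ if $F(\psi)\ge c\psi^{2/p}$ near zero for some $c>0$.*

**Proof.** Put $u=x_t\cdot e_{t-1}$ and $r=y_t-x_t\cdot\bar w$, so that $|r|=\Psi_t$. Using $2ur\le u^2/2+2r^2$,

$$\begin{aligned}\|e_t\|^2&=\|e_{t-1}\|^2-2\gamma u(u-r)+\gamma^2\|x_t\|^2(u-r)^2\\&\le\|e_{t-1}\|^2-\tfrac32\gamma u^2+2\gamma\Psi_t^2+2\gamma^2\|x_t\|^2(u^2+\Psi_t^2).\end{aligned}$$

Since $\operatorname{tr}H_\psi\le R^2$, conditional expectation gives $V_t\le(1-\rho)V_{t-1}+3\gamma\Psi_t^2$. As in Lemma 3.3, the accumulated noise is

$$3\gamma\sum_{j\le N(\tau)}\Psi_{(j)}^2(1-\rho)^{j-1}\le\frac{3\gamma}\rho\int_0^\tau2\psi(1-\rho)^{N(\psi)}\,d\psi.$$

Now apply (1). ∎

The proof does not use the optimality of $\bar w$. It applies to any linear teacher whose scores meet the hypotheses.

## Appendix B. Arbitrary Steps and Repeated Examples

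Large steps, several passes, momentum and averaging all produce an estimate that is affine in the labels, once the inputs and scores are given. We show that none of them improves the exponent, on average over the direction of the target.

**Theorem B.1.** *Assume (2) and the hypothesis of Theorem 3.1. Let $\bar w$ be uniform on the sphere of radius $\lambda$ around $w_0$, independently of the inputs and the noise. If $\hat w$ is affine in $(y_1,\dots,y_n)$, with coefficients that depend only on the inputs and scores, then $\mathbb E\|\hat w-\bar w\|^2=\Omega(n^{-p})$.*

**Proof.** Given the inputs and scores, $\bar w$ has covariance $\lambda^2I/d$, and the noise is uncorrelated with it and has covariance $\operatorname{diag}(\Psi_i^2)$. The least mean squared error of an affine estimator is therefore

$$\operatorname{tr}\Big(\frac d{\lambda^2}I+\sum_i\frac{x_ix_i^\top}{\Psi_i^2}\Big)^{-1}.$$

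By Jensen's inequality, its mean over the inputs is at least $\operatorname{tr}(dI/\lambda^2+ZH)^{-1}$, where $Z=\sum_i\Psi_i^{-2}$.

Let $s=\sigma(4n)^{-p/2}$. The probability that some score is at most $s$ is at most $nF(s)\to1/4$. By (8), the scores above $s$ contribute $O(n^p)$ to $Z$ in expectation. By Markov's inequality, $Z=O(n^p)$ with probability at least $1/2$, and the bound follows. ∎
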